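\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Optimality Condition for Minimum Impurity Partitions Under Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many clustering and quantization problems ask for a partition that balances a concave impurity against a concave cost on the output distribution. Nguyen and Nguyen stated that an optimal partition assigns a sample to a cell if and only if that cell is nearest in a distance built from gradients. We derive this theorem from one inequality, namely that a concave function lies below its tangent plane. The inequality gives the ``only if'' direction, and its equality case gives the ``if'' direction, which the original proof leaves untreated. The latter can fail when two samples share a posterior distribution. It holds once such samples are merged, and without merging when the output cost is strictly concave. Hard partitions and separation by hyperplanes follow at once.
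\end{abstract}

\section{Introduction}

Decision trees, channel quantizers and the deterministic information bottleneck \cite{dib} all group $M$ samples into $K$ cells so that each cell is as pure as possible. Nguyen and Nguyen \cite{nn} studied this problem with an added concave cost on the cell probabilities. Their main result \cite[Theorem 1]{nn} is a nearest-cell rule for optimal partitions, which is extended in \cite{nn2} and applied in \cite{nn3}.

The proof in \cite{nn} first shows that the impurity is superadditive. It then differentiates the cost along a path of soft partitions, compares slopes on that path by adding four concavity estimates, and reaches a contradiction. One can shorten it by stopping after the differentiation, which is the usual first-order condition at a minimum. Either version yields only the ``only if'' direction, since neither examines a sample that is equally near to two cells.

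Without the output cost, the subject is classical. Chou \cite{chou} proved a necessary nearest-neighbor condition, and Burshtein et al. \cite{bur} and Coppersmith et al. \cite{cop} proved separation by hyperplanes. Bounding a concave impurity by a linear function is an idea from this line of work. Relocating one sample is Hartigan's method, which Telgarsky and Vattani \cite{tv} used to keep $k$-means data away from Voronoi boundaries, and which Slonim et al. \cite{slonim} developed for Bregman divergences. The closest treatment of ties that we know is by Li et al. \cite[Lemma 4.1, Theorem 4.3]{li}. They compute the exact effect of a relocation from the old and new centroids, and they exclude ties when the centroids are distinct and there is no output cost.

In this paper, we combine the linear bound with a single relocation. Both tools are standard. Our contribution is the observation that together they settle both directions of the theorem in a few lines. The proof needs no superadditivity, no path of partitions and no formula for the new centroids. It also identifies the one correction that the statement in \cite{nn} requires.

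\section{Problem Formulation}

A source $X$ with $N$ values is observed through samples $Y_1,\dots,Y_M$. Sample $Y_i$ has joint probability vector $a_i=p_{(X,Y_i)}$, weight $q_i=|a_i|>0$ and posterior $y_i=a_i/q_i$, where $|u|$ is the sum of the entries of $u$.

A quantizer is a stochastic matrix $Q_{il}=p_{Z_l|Y_i}$ with output cells $Z_1,\dots,Z_K$. We say that $Y_i$ is \emph{quantized to} $Z_l$ if $Q_{il}>0$, and that $Q$ is \emph{hard} if all its entries are $0$ or $1$. The joint probability vector, weight and posterior of a cell are
\begin{equation*}
w_l=\sum_i Q_{il}a_i,\qquad v_l=\sum_i Q_{il}q_i,\qquad z_l=w_l/v_l .
\end{equation*}

\subsection{Impurity measurement}

\begin{definition}
A \emph{loss function} is a strictly concave real function $f$ on the probability simplex in $\mathbb{R}^N$.
\end{definition}

Strictness is part of \cite[Definition 1]{nn}. That definition also requires $f$ to vanish at the vertices, which we do not need. The impurity of $Z_l$ is $F(w_l)$, where
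\begin{equation*}
F(u)=|u|\,f(u/|u|)\quad (u\ge 0,\ u\neq0),\qquad F(0)=0 .
\end{equation*}

\subsection{Partitioned output constraint}

The output cost is $\sum_l g_l(v_l)$, with each $g_l$ concave on $[0,1]$. Letting $g_l$ depend on $l$ covers both examples in \cite{nn}: the entropy $g_l(v)=-v\log v$ and the linear cost $g_l(v)=t_lv$.

\subsection{Objective and distance}

Fix $\beta>0$. As in \cite{nn}, a quantizer is \emph{optimal} if it minimizes
\begin{equation*}
J(Q)=\sum_{l=1}^K\big[\beta F(w_l)+g_l(v_l)\big].
\end{equation*}
With $c_l=\nabla F(w_l)$ and $d_l=g_l'(v_l)$, the distance of \cite{nn} is
\begin{equation}\label{eq:D}
D(Y_i,Z_l)=\beta\,c_l\cdot a_i+d_l\,q_i .
\end{equation}
We call $Z_l$ \emph{nearest} to $Y_i$ if $D(Y_i,Z_l)\le D(Y_i,Z_s)$ for all $s$.

These definitions presuppose that the cells are nonempty and that $F$ and $g_l$ are differentiable at $w_l$ and $v_l$. We work in this setting, which is implicit in \cite{nn}, and treat the remaining cases after the proof.

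\section{Solution Approach}

\subsection{Optimality condition}

We begin with the tangent bound.

\begin{proposition}\label{prop}
Let $D$ be the distance of a quantizer $Q$. Every quantizer $Q'$, with cell vectors $w_l'$ and weights $v_l'$, satisfies
\begin{equation}\label{eq:bound}
J(Q')-J(Q)\le\sum_{i,l}(Q'_{il}-Q_{il})\,D(Y_i,Z_l).
\end{equation}
If equality holds, then each $w_l'$ is a multiple of $w_l$, and $v_l'=v_l$ whenever $g_l$ is strictly concave.
\end{proposition}

\begin{proof}
Since $F$ is homogeneous of degree one,
\begin{equation}\label{eq:euler}
c_l=\nabla F(z_l),\qquad c_l\cdot z_l=f(z_l).
\end{equation}
Thus $p\mapsto c_l\cdot p$ is the tangent plane of $f$ at $z_l$, and it lies strictly above $f$ elsewhere on the simplex. By scaling, $F(u)\le c_l\cdot u$ for all $u\ge0$, with equality exactly at the multiples of $w_l$. Together with the tangent line of $g_l$, this gives
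\begin{align*}
F(w_l')-F(w_l)&\le c_l\cdot(w_l'-w_l),\\
g_l(v_l')-g_l(v_l)&\le d_l\,(v_l'-v_l).
\end{align*}
Add $\beta$ times the first line to the second and sum over $l$. The result is (\ref{eq:bound}), and equality there forces equality in every line.
\end{proof}

The main result follows by moving one sample.

\begin{theorem}\label{thm}
Let $Q$ be an optimal quantizer.

(i) If $Y_i$ is quantized to $Z_l$, then $Z_l$ is nearest to $Y_i$.

(ii) If $Z_s$ is nearest to $Y_i$, then a sample with posterior $y_i$ is quantized to $Z_s$. If $g_s$ is strictly concave, then $Y_i$ itself is.

In particular, suppose that the posteriors $y_i$ are distinct or that the $g_l$ are strictly concave. Then $Y_i$ is quantized to $Z_l$ if and only if $D(Y_i,Z_l)\le D(Y_i,Z_s)$ for all $s\neq l$.
\end{theorem}

\begin{proof}
Let $b=Q_{il}>0$ and $s\ne l$. Form $Q'$ by moving this share $b$ of $Y_i$ from $Z_l$ to $Z_s$. By optimality and (\ref{eq:bound}),
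\begin{equation}\label{eq:move}
0\le J(Q')-J(Q)\le b\,[D(Y_i,Z_s)-D(Y_i,Z_l)].
\end{equation}
This proves (i).

If the two distances tie, then equality holds in (\ref{eq:bound}). So $w_l-ba_i$ is a multiple of $w_l$, and $w_s+ba_i$ is a multiple of $w_s$. As $v_s$ has also changed, a tie implies that
\begin{equation}\label{eq:tie}
y_i=z_l=z_s\ \text{ and $g_s$ is not strictly concave.}
\end{equation}

For (ii), suppose that $Z_s$ is nearest to $Y_i$ but does not receive it, and let $Z_l$ be a cell that does. By (i) the two distances tie, so (\ref{eq:tie}) holds. This settles the strictly concave case. In general, $z_l=z_s$ gives $c_l=c_s$ by (\ref{eq:euler}), and the tie then gives $d_l=d_s$. Hence \emph{every} sample is tied between the two cells. Take any $Y_j$ quantized to $Z_s$. Applying (\ref{eq:tie}) to $Y_j$, with $l$ and $s$ exchanged, gives $y_j=z_s=y_i$.
\end{proof}

Optimality entered only through (\ref{eq:move}), so the theorem holds for any quantizer that no single relocation improves. Part (i) and the strictly concave case of (ii) also hold for $\beta=0$, by the same proof.

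\textbf{Repeated posteriors:} The equivalence is stated in \cite{nn} with no proviso, and in that form its ``if'' direction is false. Take $N=M=K=2$, $a_1=a_2=(\frac14,\frac14)$, the Gini index for $f$, and $g_l(v)=v$. All quantizers have the same cost, so $Y_1\to Z_1$, $Y_2\to Z_2$ is optimal. All four distances agree, yet $Y_1$ is not quantized to $Z_2$.

The proviso loses no generality. Merge samples with a common posterior by adding their vectors $a_i$ and averaging their rows of $Q$ with weights $q_i$. This changes no $w_l$, and every quantizer of the merged samples arises in this way. Optimal quantizers therefore stay optimal, and the merged problem satisfies the equivalence exactly as stated in \cite{nn}.

\textbf{Cells without derivatives:} This paragraph is needed only where (\ref{eq:D}) is undefined, for example at an empty cell, or for the entropy when $z_l$ has a zero entry. Put
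\begin{equation*}
\Delta(t)=F(w_l+ta_i)-F(w_l),\qquad t\ge -Q_{il}.
\end{equation*}
In (\ref{eq:D}), replace $c_l\cdot a_i$ by the right derivative $\gamma_{il}$ of $\Delta$ at $0$. Let $d_l$ be the right derivative of $g_l$ at $v_l$, or the left derivative if $v_l=1$. Infinite values are allowed. The tangent bound for $g_l$ and its equality case are unchanged. About $F$, the proof of Theorem~\ref{thm} needs three facts, for $t\ne0$:
\begin{itemize}
\item $\Delta(t)\le t\gamma_{il}$;
\item for a nonempty cell, equality forces $y_i=z_l$;
\item $\gamma_{il}$ depends on a nonempty cell only through $z_l$.
\end{itemize}
If the cell is empty or $y_i=z_l$, then $\Delta(t)=tF(a_i)$ and all three are clear. Otherwise $\psi(\theta)=f(z_l+\theta(y_i-z_l))$ is strictly concave, $v_l+tq_i>0$, and
\begin{equation*}
\frac{\Delta(t)}{t}=q_i\Big[\psi(0)+\frac{\psi(\theta)-\psi(0)}{\theta}\Big],\quad
\theta=\frac{tq_i}{v_l+tq_i}.
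\end{equation*}
This quotient decreases strictly in $\theta$, hence in $t$, and its limit as $t\downarrow0$ depends only on $a_i$ and $z_l$. The three facts follow.

Infinite values cause no ambiguity. We have $\gamma_{il}>-\infty$ always, and $\gamma_{il},d_l<+\infty$ when $Q_{il}>0$, while $d_l=-\infty$ requires $v_l=1$. In (\ref{eq:move}), therefore, $D(Y_i,Z_l)<+\infty$ and $D(Y_i,Z_s)>-\infty$, and in a tie all terms are finite. So, with no smoothness assumption, (i) holds for all cells and (ii) holds for all nonempty cells.

\begin{lemma}\label{lem}
Every optimal quantizer can be made hard at no cost. If the $g_l$ are strictly concave, it is already hard.
\end{lemma}

\begin{proof}
A sample quantized to two cells is tied between them by Theorem~\ref{thm}(i). For strictly concave $g_l$ this contradicts (\ref{eq:tie}). In general, the move in (\ref{eq:move}) gives an optimal quantizer with one fewer positive entry, and we repeat.
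\end{proof}

\subsection{Practical algorithm}

The algorithm of \cite{nn} alternates between computing the distances of a hard quantizer and sending each sample to a nearest cell. Suppose that the derivatives in (\ref{eq:D}) exist at each pass, and that a sample moves only to a strictly nearer cell. The right side of (\ref{eq:bound}) is then negative whenever a sample moves. Thus $J$ decreases strictly, no partition recurs, and the algorithm stops.

\subsection{Hyperplane separation}

Consider two cells of an optimal hard quantizer at which the derivatives exist. By Theorem~\ref{thm}(i), the affine function
\begin{equation*}
p\mapsto\beta\,(c_l-c_s)\cdot p+d_l-d_s
\end{equation*}
is nonpositive at the posteriors of the samples in $Z_l$ and nonnegative at those in $Z_s$. This is the separation in \cite{nn}. If the posteriors are distinct or the $g_l$ are strictly concave, then (ii) makes both signs strict. The function then defines a proper hyperplane that contains no sample of either cell.

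\subsection{Application}

For the deterministic information bottleneck, $f$ is the entropy $H$ and $g_l(v)=-v\log v$, with natural logarithms. For a nonempty cell,
\begin{equation*}
D(Y_i,Z_l)/q_i=\beta\,\mathrm{KL}(y_i\|z_l)-\log v_l+\beta H(y_i)-1 .
\end{equation*}
By Theorem~\ref{thm} and Lemma~\ref{lem}, every optimal quantizer is hard, and it sends $Y_i$ to the unique nonempty cell that maximizes $\log v_l-\beta\,\mathrm{KL}(y_i\|z_l)$. Strouse and Schwab \cite{dib} obtained this assignment rule as a limit of soft solutions. Geiger and Amjad \cite{ga} proved by convexity that at least one optimum is hard.

\section{Conclusion}

The optimality condition of \cite{nn} follows from a tangent bound applied to the relocation of one sample. The bound shows that samples go only to nearest cells. Its equality case gives the converse, up to the identification of samples with equal posteriors, and an example shows that this identification cannot be omitted in general.

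\end{document}
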